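# The Speed Limit of Robust Tensor Tracking: Sharp Threshold and Exponentially Long Lock

Claude

*Autonomous unpublished manuscript*

***Abstract*—How fast may the factors of a streaming CP model move before incomplete and corrupted slices no longer suffice to follow them? We determine this limit, including its constant, for Gaussian drifting factors when individual entries are weak. Missing data, outliers and drift enter through a single number κ. For slices of order N, the threshold is κ_c = (N−1)^{N−1}/(N−2)^{N−2}. Below it, every algorithm loses the factors within a bounded number of coherence times. Above it, a sliding-window tracker with linear memory and constant work per observed entry attains the optimal error, for which we give a formula. It keeps that error for an exponentially long time, and the order of the exponent is optimal. Row-wise recursions that use each entry once, the usual design in adaptive CP decomposition, miss the threshold by a factor of at least (1+1/(N−1))^{N−1}.**

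***Index Terms*—CP decomposition, streaming tensor, missing data, outlier, phase transition, message passing.**

## I. INTRODUCTION

Many data streams arrive as a sequence of multiway arrays that share a few slowly changing components. Adaptive canonical polyadic (CP) decomposition estimates these components online. Robust tensor tracking does so when entries are missing or grossly wrong.

Thanh, Abed-Meraim, Trung and Hafiane [1] proposed the algorithm RACP for this task. Their experiments show it following random-walk factors, with a phase transition in the fractions of missing and corrupted entries. Their theorem concerns convergence to a stationary point for constant factors, and they leave moving factors open. We ask where the transition lies for the best possible tracker, and whether a cheap tracker can operate there for a long time.

### A. Related Work

The analyses of adaptive CP algorithms in [1]–[3] assume a fixed model. Fang *et al.* [4] combine Kalman smoothing with approximate messages to learn factor trajectories, without an optimality theorem. Robust subspace tracking has guarantees under drift [5], [6], but they are sufficient conditions with unspecified constants. Exact high-dimensional limits are known for particular recursions estimating a fixed subspace [7].

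For static spiked tensors, the optimal error is known, and known efficient algorithms need a far stronger signal than exhaustive search [8], [9]. There is similar evidence of hardness for noisy completion [10]. Ghasemian *et al.* [11] derived a detectability threshold for dynamic networks by linearizing belief propagation, and left open a possible hard phase below it. McCulloch and Nahum [12] study tracking transitions for one target in low dimension. We know of no earlier sharp threshold for tracking a CP model.

We borrow several ideas. The reduction of noise to its Fisher information appears in [9]. The mechanism that makes message passing optimal here is the threshold saturation of spatially coupled systems [13]–[15], with time as the coupling direction. The energy argument is in the spirit of [14], and the window resembles that of [16]. Lower bounds that reveal the boundary of a tree are standard [17].

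### B. Main Contributions

First, we find the optimal tracking error and the exact threshold at which it becomes trivial.

Second, we attain this error for an exponentially long time with bounded memory. This is the main difficulty. Reaching the threshold requires overlapping windows, so the estimates depend on the data to which they are next applied. The usual tree approximation covers only a short run. We prove that a suitably built summary of the past regains conditional independence in every window, whatever happened earlier. We also give a calibration step that squares its own error.

Third, we prove that single-use row-wise recursions cannot reach the threshold.

### C. Paper Organization & Notations

Section II gives the model and Section III the tracker. Section IV states and proves the results. Section V evaluates the thresholds, and Section VI concludes.

| Symbol | Meaning |
|---|---|
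| $\odot$, $\circledast$ | Khatri–Rao and Hadamard products |
| $[x]_\Lambda$ | entrywise clipping to $[-\Lambda,\Lambda]$ |
| $\langle\cdot\rangle_k$ | average over the $n$ rows of mode $k$ |
| $t$, $s$, $j$ | slice index, continuous time, component index |

## II. PROBLEM STATEMENT

Slices have order $N\ge2$ and size $n\times\dots\times n$. We observe

$$\mathcal P_t\circledast(\beta\mathcal Y_t+\mathcal O_t+\mathcal N_t),\qquad \operatorname{vec}\mathcal Y_t=\mathbf H_tu_t,\qquad \mathbf H_t=\bigodot_{k=1}^N\mathbf U^{(k)}_t,$$

together with the mask $\mathcal P_t$. Here $\mathcal O_t$ contains outliers, $\mathcal N_t$ is noise, and $\beta$ is the signal amplitude. The coefficients $u_t\in\mathbb R^r$ are unknown. The $n\times r$ factors follow the variance-preserving form of the random walk in [1]:

$$\mathbf U^{(k)}_t=e^{-h}\mathbf U^{(k)}_{t-1}+\epsilon\,\mathbf N_t^{(k)},\qquad \epsilon^2=1-e^{-2h}.$$

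One *coherence time* is thus $1/h$ slices. A *tracker* knows the initial factors and the model parameters, and estimates $\mathbf H_t$ from slices $1,\dots,t$. Its error, with no alignment of signs or permutations, is

$$\mathrm{err}_t=\|\hat{\mathbf H}_t-\mathbf H_t\|_F^2/(rn^N).$$

The estimate $0$ has expected error $1$.

Let $p=1-\omega_{\rm miss}$ be the probability of observing an entry. Let $f$ be the density of $w$, one entry of $\mathcal O_t+\mathcal N_t$, and let $J=\int f'^2/f$. Define

$$\alpha=\frac{pn^{N-1}}h,\qquad \lambda=\alpha\beta^2J,\qquad \kappa=\frac{2\lambda}N. \tag{1}$$

A factor row takes part in $\alpha$ observed entries per coherence time on average.

We regard each factor row $v$ as a stationary Ornstein–Uhlenbeck (OU) process $x_v(s)\in\mathbb R^r$, with covariance $e^{-|s-s'|}I$, sampled at $s=th$. An *observation* $e$ consists of $N$ rows, a time $s_e$, the coefficient vector $u_e$ of its slice, and a value

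$$y_e=\beta Z_e+w_e,\qquad Z_e=\sum_ju_{e,j}\prod_{v\in e}x_{v,j}(s_e).$$

## III. PROPOSED METHOD

### A. A Scalar Reference Model

Let $x$ be a scalar OU process on $[0,\tau]$. Suppose we observe $z=x(0)+\mathcal N(0,1/a_0)$ and $dY=\gamma x\,ds+\sqrt\gamma\,dB$, where $\gamma(s)\ge0$ is bounded and $B$ is a Brownian motion. If $\Sigma$ is the posterior covariance, the posterior mean is

$$a_0\Sigma(s,0)z+\int\Sigma(s,s')\,dY(s').$$

Its second moment and its covariance with $x(s)$ both equal $q(s)=1-\Sigma(s,s)$. The two-filter formula [18] gives

$$q=\frac{a+b}{1+a+b},\qquad a'=\gamma-2a(1+a),\qquad b'=2b(1+b)-\gamma, \tag{2}$$

with $a(0)=a_0$ and $b(\tau)=0$. Write $q=\mathcal S[\gamma]$. This map is monotone and continuous in the supremum norm. The value $a_0=\infty$ means that $x(0)$ is known.

For each horizon $\tau$, set

$$q_0=0,\qquad \gamma_i=\lambda q_i^{N-1},\qquad q_{i+1}=\mathcal S[\gamma_i], \tag{3}$$

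and let $\Sigma_i$ be the covariance for the rate $\gamma_i$. These kernels are computed offline.

### B. The Tracker

Outliers are suppressed by a smooth function $\psi$, bounded together with its derivatives, such that

$$\mathbb E\psi(w)=0,\qquad \mathbb E\psi'(w)=\mathbb E\psi(w)^2=:J_\psi .$$

We have $J=\sup(\mathbb E\psi')^2/\mathbb E\psi^2$ over smooth compactly supported $\psi$ [19]. Centering and scaling therefore make $J_\psi$ as close to $J$ as desired. In the tracker and its analysis, $\lambda$ and $\kappa$ are computed with $J_\psi$.

The other parameters are $a_0$, a block length $L$, a cell length $\Delta$ dividing $L$, a depth $\ell$, and clipping levels $\Lambda$ and $D$.

Epoch $m$ has the window $(T_m,T_m+3L]$, where $T_m=2mL$. Consecutive windows overlap in one block. The epoch starts from a *seed* $z_v$, an estimate of $x_v(T_m)$ for each row. The first seed is $z_v=[x_v(0)]_\Lambda+\zeta_v/\sqrt{a_0}$, where $\zeta_v$ always denotes a fresh vector of random signs. In the three stages below, time is measured from $T_m$ for the newest available seed.

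**Stage 1: Coefficient estimation.** When slice $t$ arrives at time $s$, compute and store

$$\hat u_t=\Big[\frac{e^{Ns}}{\beta pn^N}\sum_{e\text{ in slice }t}y_e\mathop{\circledast}_{v\in e}z_v\Big]_D. \tag{4}$$

For the later stages, discard every observation containing a row that has more than $D$ observations in the same cell.

**Stage 2: Window smoothing.** At the end of each cell, at time $\tau\le3L$, use all retained observations in $(0,\tau]$. Start from $\hat x^0=0$. For $i=0,\dots,\ell$, compute

$$\xi^i_{e\to v}=\beta\psi(y_e)\,\hat u_e\circledast\mathop{\circledast}_{v'\in e\setminus v}\hat x^i_{v'\to e}, \tag{5}$$

$$\hat x^{i+1}_{v\to e}=a_0\Sigma_i(s_e,0)z_v+\sum_{e'\ni v,\;e'\ne e}\Sigma_i(s_e,s_{e'})\,\xi^i_{e'\to v}. \tag{6}$$

Let $\hat x_v^{i+1}(s)$ be (6) with $s$ in place of $s_e$ and no observation omitted. Output the rows $\hat x_v=[\hat x_v^{\ell+1}(\tau)]_{1/\beta}$ throughout the next cell. During the first cell, output the initial factors.

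**Stage 3: Seed renewal.** This stage runs when $\tau=3L$. Let $\tilde a$ solve $\tilde a'=\gamma_\ell-2\tilde a(1+\tilde a)$ with $\tilde a(L)=0$. Put

$$a_1=\tilde a(2L),\qquad \chi(s)=a_1^{-1}\exp\Big(-\int_s^{2L}(1+2\tilde a)\Big).$$

In the reference model, $\int_L^{2L}\chi\,dY$ equals $x(2L)$ plus independent noise of variance $1/a_1$.

Summing only over the observations of $v$ in the **middle block** $(L,2L]$, compute

$$S_v=\Big[\sum_e\chi(s_e)\xi^\ell_{e\to v}\Big]_\Lambda,\qquad Q_{v,j}=\Big[\sum_{e\ne e'}K(s_e,s_{e'})\,\xi^\ell_{e\to v,j}\,\xi^\ell_{e'\to v,j}\Big]_\Lambda,$$

where $K(s,s')=\chi(s)\chi(s')e^{-2(2L-\max(s,s'))}$.

For each mode $k$ and component $j$, let $\hat\mu_j>0$ be the square root of $\langle Q_j\rangle_k$ after projection onto $[1/4,4]$. The next seed is

$$z_{v,j}=\frac{S_{v,j}}{\hat\mu_j}+\hat\sigma_j\zeta_{v,j},\qquad \hat\sigma_j^2=\Big(1+\frac1{a_0}-\frac{\langle S_j^2\rangle_k}{\hat\mu_j^2}\Big)_+. \tag{7}$$

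Retained degrees are bounded, so Stages 2 and 3 cost $O(n)$ operations per cell. Stage 1 costs $O(1)$ per entry. Only one window is stored.

## IV. PERFORMANCE ANALYSIS

### A. Assumptions

**(A1)** The entries of $\mathbf U_0^{(k)}$, $\mathbf N_t^{(k)}$, $u_t$ and $\mathcal N_t$ are standard Gaussian. Mask entries are Bernoulli($p$).

**(A2)** The entries of $\mathcal O_t$ have a common law with finite variance. The frequency, size and asymmetry of the outliers are otherwise arbitrary. We subtract the known mean, so that $\mathbb Ew=0$.

**(A3)** All these variables are independent.

### B. Main Results

With the convention $0^0=1$, define

$$e_*(\kappa)=\min_{0\le q<1}\Big\{1-q^N+\frac{q^2}{\kappa(1-q)}\Big\},\qquad \kappa_c=\frac{(N-1)^{N-1}}{(N-2)^{N-2}}.$$

Since $\sup_q q^{N-2}(1-q)=1/\kappa_c$, we have $e_*(\kappa)<1$ exactly when $\kappa>\kappa_c$.

**Theorem 1 (Speed limit).** *Assume (A1)–(A3), and fix $N$, $r$, $f$, $\kappa>0$ and $\delta>0$. There are $\tau,\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, there are $h_0,c,C>0$ with the following properties. Let $h\le h_0$ and $nh\ge1/h_0$, and let $p$ be given by (1).*

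*(a) If $\kappa>\kappa_c$, the tracker of Section III, with suitable parameters, satisfies*

$$\mathbb P\big\{\mathrm{err}_t\le e_*(\kappa)+\delta\ \text{ for all }t\le e^{c/h}\big\}\ge1-e^{-c/h}.$$

*It stores $O(n)$ numbers and uses $O(1)$ operations per observed entry on average.*

*(b) Every tracker, even with unlimited computation and with all $u_t$ revealed, has $\mathbb E\,\mathrm{err}_t\ge e_*(\kappa)-\delta$ for all $t\ge\tau/h$.*

*(c) Every tracker has $\mathbb E\max_{t\le e^{C/h}}\mathrm{err}_t\ge1-\delta$.*

One may take $nh$ to be a large constant. Each slice then reveals a bounded number of its $n^N$ entries on average, and lock lasts for $e^{\Theta(n)}$ slices.

Call a tracker a *single-use recursion* if it has the following form. Each row keeps a state, initially $x_v(0)$, and computes its estimate from that state and the time. On slice $t$, a row may update its state using the true $u_t$, its own observations in that slice, and the states of the other rows in those observations. States may be arbitrarily large. RACP has this form when it is given $u_t$ and its optional normalization is omitted.

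**Theorem 2 (Price of single use).** *Let $\kappa<\kappa_1:=N^{N-1}/(N-2)^{N-2}$. With the quantifiers of Theorem 1, every single-use recursion has $\mathbb E\,\mathrm{err}_t\ge1-\delta$ for all $t\ge\tau/h$.*

The proofs rest on one proposition and three lemmas. Put

$$V(q)=\kappa q^N-\frac{q^2}{1-q},\qquad V_*=\max V=\kappa(1-e_*).$$

**Proposition 1 (Key properties).** *Call $q$ a fixed point if $q=\mathcal S[\lambda q^{N-1}]$ on $[0,\tau]$.*

*(a) Iteration (3) converges uniformly to a fixed point. So does the iteration started at $q_0=1$.*

*(b) For any $a_0\le\infty$, every fixed point has $1-q(\tau)^N\ge e_*-1/(\kappa\tau^2)$.*

*If $\kappa>\kappa_c$ and $\delta>0$, there is $a_0\in(0,\infty)$ for which also:*

*(c) For every $\tau$, every fixed point has $1-q(\tau)^N\le e_*+\delta$.*

*(d) If $L$ is large, and then $\ell$ is large, Stage 3 has $a_1>a_0$.*

*Proof.* Differentiating with (2) gives

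$$q'=\frac{2(b-a)}{1+a+b},\qquad \Big(\frac{ab}{1+a+b}\Big)'=\frac{\gamma q'}2.$$

The iterates are therefore 2-Lipschitz. They are also monotone in $i$, which proves (a).

At a fixed point, $2\gamma=N\kappa q^{N-1}$. Hence

$$E=\kappa q^N-\frac{4ab}{1+a+b}$$

is constant. Since $b(\tau)=0$, it equals $\kappa q(\tau)^N$. The function $R=\sqrt{1-q}\in[0,1]$ satisfies $R'=(a-b)R$, and (2) yields

$$(R')^2=E-V(q),\qquad R''=R\,V'(q). \tag{8}$$

(b) If $E>V_*$, then $R$ is monotone with speed at least $\sqrt{E-V_*}$. Thus $E\le V_*+\tau^{-2}$.

(c) Eliminating $b$ gives $E=F(q(0),a_0)$, where

$$F(q,a)=\kappa q^N-4a(1+a)q+4a^2\ge V(q).$$

Let $q_*\in(0,1)$ maximize $V$, and let $a_*=q_*/(2(1-q_*))$. The convex function $F(\cdot,a_*)$ touches $V$ at $q_*$, so its derivative vanishes there. It follows that

$$F(\cdot,a_*)\ge V_*,\qquad \lambda q_*^{N-1}=2a_*(1+a_*). \tag{9}$$

Choose $a_0<a_*$ so close to $a_*$ that $F(\cdot,a_0)\ge\max(V_*/2,\,V_*-\kappa\delta)$ on $[0,1]$. This proves (c), and also gives $E\ge V_*/2$.

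(d) We have $V'(q)>0$ exactly when $N\kappa>(2-q)q^{2-N}(1-q)^{-2}$. The logarithm of the right side is strictly convex. So $\{V'>0\}$ is an interval ending at $q_*$, and $V\le0$ to its left.

Fix $\eta>0$, and suppose that $q(s)\le q_*-\eta$ at some $s\in[L,2L]$. Follow the solution in a time direction in which $R$ starts with nonnegative velocity. While $V(q)\ge V_*/4$, equation (8) gives an acceleration bounded below by a positive constant. Afterwards the speed is at least $\sqrt{V_*}/2$. Hence $R$ exceeds $1$ within a time independent of $L$. For large $L$ this is impossible, so $q>q_*-\eta$ on $[L,2L]$.

For small $\eta$ and large $\ell$, (9) now shows that $\gamma_\ell$ exceeds $2a_0(1+a_0)$ by a fixed margin on $[L,2L]$. For large $L$ this forces $\tilde a(2L)>a_0$. □

**The Poisson tree.** The root is a row with an OU path. Its observations arrive at rate $\alpha$. Each observation has its own independent $u$ and $w$, and brings one new row from each other mode. Each new row is the root of an independent tree.

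In the stream, a row has Binomial$(n^{N-1},p)$ observations per slice, with mean $\alpha h$, and their other rows are uniform. Explore to a bounded depth, over a bounded time, from finitely many rows. With probability tending to one as $h\to0$ and $n\to\infty$, no row or slice is met twice. The neighborhoods can therefore be coupled with independent Poisson trees whose times are rounded to slices.

A *seed law* gives, for each mode, a conditional law of $z$ given $x(0)$, with $\|z\|_\infty\le2\Lambda+\sqrt{1+1/a_0}$. On the tree, seeds are drawn independently from this law. We run (5) and (6) there without discarding observations, using $\hat u_e=A(s_e)u_e$ for a deterministic matrix $A(s)$.

Fix a small $\rho>0$ and set $\Lambda=\rho^{-2}$.

- A seed law is *good* if all entries of $\mathbb E[zx(0)^\top]-I$, and all numbers $\mathbb Ez_j^2-1-1/a_0$, are at most $\rho$ in absolute value.
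- A matrix $A$ is *good* if $|A_{jj}-1|\le2N\rho$ and $|A_{jj'}|\le2\rho^2$ for $j\ne j'$.

**Lemma 1 (Self-calibration).** *Suppose the seed law and every $A(s)$ are good, and $\beta$ is small enough in terms of $\rho$. At a root of any mode, there are numbers $\mu_j=1+O(\rho)$ such that*

$$\mathbb E[Sx(2L)^\top]=\operatorname{diag}(\mu)+O(\rho^2),\qquad \mathbb EQ_j=\mu_j^2+O(\rho^2),$$

$$\mathbb ES_j^2=1+1/a_1+O(\rho).$$

*At each cell end $\tau$, both $\mathbb E\hat x_jx_j(\tau)$ and $\mathbb E\hat x_j^2$ equal $q_{\ell+1}(\tau)+O(\rho)$. The implied constants do not depend on $\rho$ or $\beta$.*

*Proof.* For a root of mode $k$, let

$$M_i^k(s)=\mathbb E[\hat x^i(s)x(s)^\top],\qquad \nu^k_{i,j}(s)=\mathbb E\hat x^i_j(s)^2.$$

Given the root's path and seed, the pairs $(s_e,\xi^i_e)$ form a marked Poisson process. Taylor's theorem gives

$$\mathbb E\psi(w+d)=J_\psi d+O(d^2),\qquad \mathbb E\psi(w+d)^2=J_\psi+O(|d|).$$

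The children are independent and $\mathbb Euu^\top=I$. Therefore

$$\alpha\mathbb E[\xi^i\mid x(s)]=G_i(s)x(s)+O_\Lambda(\beta\|x(s)\|^2),\qquad G_i=\lambda A\circledast\mathop{\circledast}_{k'\ne k}M_i^{k'}, \tag{10}$$

$$\alpha\mathbb E[(\xi^i_j)^2\mid x(s)]=\lambda(AA^\top)_{jj}\prod_{k'\ne k}\nu^{k'}_{i,j}+O_\Lambda(\beta\|x(s)\|). \tag{11}$$

The remainders use fourth moments of the messages, which are $O_\Lambda(1)$ by induction. Indeed, a centered Poisson sum with weight $\phi$ has conditional fourth moment

$$3\Big(\alpha\int\phi^2\,\mathbb E[\xi_j^2\mid x]\Big)^2+\alpha\int\phi^4\,\mathbb E[\xi_j^4\mid x].$$

As $\psi$ is bounded, the first term is controlled by second moments of the previous messages. The second term is $O_\Lambda(\beta^2)$.

Thus (6) is a sum of the seed term, the term $\int\Sigma_iG_ix$, a centered Poisson sum uncorrelated with both, and a remainder of size $O_\Lambda(\beta)$ in $L^4$. Also $\mathbb E[zx(s)^\top]=e^{-s}\mathbb E[zx(0)^\top]$. Up to $O_\Lambda(\beta)$, the pair $(M_{i+1},\nu_{i+1})$ is therefore a polynomial integral expression in $(M_i,\nu_i)$, $A$ and the seed moments. Its coefficients do not depend on $\rho$ or $\beta$.

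When $A=I$, the seed moments are exact and $(M_i,\nu_{i,j})=(q_iI,q_i)$, this expression is that of the reference model. It then returns $(q_{i+1}I,q_{i+1})$. Induction gives

$$M_i=q_iI+O(\rho),\qquad \nu_{i,j}=q_i+O(\rho)\qquad(i\le\ell+1).$$

Clipping at $1/\beta$ costs $O_\Lambda(\beta)$, which proves the claim about outputs.

Now consider $S$ and $Q$ before clipping. The same computation gives $\mathbb ES_j^2$. It also gives $\mathbb E[Sx(2L)^\top]=W+O_\Lambda(\beta)$, where

$$W=\int_L^{2L}\chi(s)e^{-(2L-s)}G_\ell(s)\,ds=I+O(\rho).$$

By (10), the off-diagonal entries of $W$ are $O(\rho^2)$, because those of $A$ are. Put $\mu_j=W_{jj}$. The kernel $K$ satisfies

$$K(s,s')e^{-|s-s'|}=\chi(s)e^{-(2L-s)}\,\chi(s')e^{-(2L-s')}.$$

The formula for the mean of a sum over distinct Poisson points now gives $\mathbb EQ_j=\sum_{j'}W_{jj'}^2+O_\Lambda(\beta)$.

Finally, $\mathbb ES_j^4=O(1)+O_\Lambda(\beta)$ by the fourth-moment formula. The same bound holds for $\mathbb EQ_j^2$, whose Poisson expansion involves only (10) and (11). Clipping at $\Lambda$ therefore costs $O(1/\Lambda)=O(\rho^2)$. Choose $\beta$ so that every $O_\Lambda(\beta)$ term is at most $\rho^2$. □

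We return to the stream, in absolute time. Write $z^m$ for the seed of epoch $m$, and define

$$A_m=e^{NL}\mathop{\circledast}_k\langle z^mx(T_m+L)^\top\rangle_k,\qquad A_{-1}=\mathop{\circledast}_k\langle z^0x(0)^\top\rangle_k.$$

The *statistics of epoch $m$* are the mode averages of

$$z^mx(T_m+L)^\top,\quad Sx(T_{m+1})^\top,\quad S_j^2,\quad Q_j,$$

and of $\hat x_jx_j$ and $\hat x_j^2$ at the epoch's output times. The next lemma does not assume that tracking has been successful so far.

**Lemma 2 (Regeneration).** *Fix $\beta$, all tracker parameters except $D$, and $\eta>0$. There are $D,c,h_0$ such that the following holds for $h\le h_0$ and $nh\ge1/h_0$. There are random seed laws $\pi_m$, with $\pi_0$ the law of the first seed, such that for each $m$, with probability at least $1-e^{-c/h}$:*

*(i) The statistics of epoch $m$ are within $\eta$ of their tree expectations. The tree uses $\pi_m$, with $A(s)=A_{m-1}$ in the first block and $A(s)=A_m$ in the other two.*

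*(ii) Under $\pi_{m+1}$, the moments $\mathbb E[zx^\top]$ and $\mathbb Ez_j^2$ are within $\eta$ of*

$$\operatorname{diag}(\hat\mu)^{-1}\langle Sx(T_{m+1})^\top\rangle_k\quad\text{and}\quad \langle S_j^2\rangle_k/\hat\mu_j^2+\hat\sigma_j^2.$$

*Proof.* Let $\mathcal F_m$ contain all variables, hidden or observed, up to time $T_m+L$. These include $z^m$ and $A_m$. Conditioning on $\mathcal F_m$, we prove (ii) for $m$ and (i) for $m+1$. The same argument without conditioning proves (i) for epoch $0$, whose seeds are independent.

Choose $D$ so large that discarding observations and clipping $\hat u$ change the tree expectations by at most $\eta/2$. This is possible uniformly over seed laws and over $A$ in any fixed compact set, since the affected event has probability tending to zero. Let $\eta'$ be a small constant chosen afterwards.

Outside probability $O(h^{-1}e^{-cn})$, every factor column has squared norm at most $2n$ at all slices and cell ends concerned. This confines $A_m$ and $A_{m+1}$ to a compact set independent of $D$. It also lets us truncate $x$ in the statistics at a constant level, at cost $\eta'$.

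All inputs to (5) and (6) are bounded, as are the retained degrees. Each row's contribution is therefore a bounded Lipschitz function of boundedly many inputs, and each input affects boundedly many rows.

*Step 1: Coefficients.* Given $\mathcal F_m$, for $L<s\le3L$, each matrix $e^{s}\langle z^mx(T_m+s)^\top\rangle_k$ is Gaussian. Its mean is its value at $s=L$ and its variance is $O(1/n)$. Outside probability $O(h^{-1}e^{-cn})$, the Hadamard product of these matrices stays within $\eta'$ of $A_m$ at all slices.

Condition also on the paths. The slices are then independent. Given $u_t$, the unclipped estimate (4) has mean equal to this Hadamard product times $u_t$. Its variance is $O((1+\|u_t\|^2)/(nh))$.

Let $d_t$ count the observations in slice $t$. The variables $d_t/(nh)$ are uniformly subexponential. Bernstein's inequality over the $O(1/h)$ slices gives

$$\frac1n\sum_td_t\min\big\{1,\ \|\hat u_t-[A_mu_t]_D\|+\eta'\|u_t\|\big\}=O(\eta')$$

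outside probability $e^{-c/h}$. Hence we may replace $\hat u_t$ by $[A'u_t]_D$, for any $A'$ within $\eta'$ of $A_m$, at cost $O(\eta')$. The same holds for $A_{m+1}$ and for $A_{-1}$.

*Step 2: Concentration.* Make this replacement with $A_m$ on $(T_m+L,T_m+3L]$, and let $\bar S$ be the resulting version of $S$. The parameters $(\hat\mu,\hat\sigma,A_{m+1})$ lie in a compact set. Fix a point of a finite $\eta'$-net of that set. Run epoch $m+1$ from $\bar S$ using this point and the replaced coefficients. For the nearest net point, these *ideal* statistics are within $O(\eta')$ of the actual ones.

Given $\mathcal F_m$, the ideal statistics are functions of independent pieces of two kinds:

- The later path increments and signs of one row. Changing these changes a statistic by $O(1/n)$.
- The mask, noise and coefficients of one later slice. Changing these changes a statistic by $O((d_t+d_t')/n)$, where $d_t'$ is the new count.

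The second bound holds because adding one observation changes the status of only boundedly many retained observations. The martingale Bernstein inequality shows that each ideal statistic is within $\eta'$ of its conditional mean outside probability $2e^{-c/h}$. Take a union bound over the net. The same bound applies to the averages of $\bar Sx(T_{m+1})^\top$ and $\bar S_j^2$.

Let $\Gamma^k$ be the law, given $\mathcal F_m$, of $(\bar S_v,x_v(T_{m+1}))$ for a uniform row $v$ of mode $k$. Its $x$-marginal is

$$\frac1n\sum_v\mathcal N\big(e^{-L}x_v(T_m+L),\,(1-e^{-2L})I\big).$$

The total variation distance of this mixture from $\mathcal N(0,I)$ has mean $o(1)$ and bounded differences $1/n$. It is therefore at most $\eta'$ outside probability $e^{-cn}$.

Define $\pi_{m+1}$ by drawing $S$ from $\Gamma^k$ given $x$, and applying (7) with the actual $\hat\mu$ and $\hat\sigma$. The concentration just proved gives (ii).

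*Step 3: Conditional means.* Pick a uniform root. Explore its neighborhood $\mathcal U$, to depth $\ell+2$, in window $m+1$. All these observations are later than $T_m+L$.

Next, for each $v\in\mathcal U$, explore the data that determine $\bar S_v$. They consist of the observations of $v$ in the middle block of window $m$, and bounded-depth neighborhoods, in window $m$, of the *other* rows of those observations.

The middle block is later than $T_m+L$ and disjoint from window $m+1$. Its observations therefore lead from $v$ to new uniform rows. Every other observation after $T_m+L$ also leads to uniform rows. The retained observations before that time are fixed by $\mathcal F_m$ and have bounded degree.

The total size of the exploration is consequently tight, uniformly in $\mathcal F_m$. With probability $1-o(1)$, the explorations attached to different $v$ meet neither each other nor $\mathcal U$ again, and no slice after $T_m+L$ is used twice. They can thus be coupled with independent explorations.

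Up to $o(1)$ in total variation, the pairs $(\bar S_v,x_v(T_{m+1}))$, $v\in\mathcal U$, are therefore independent with laws $\Gamma^k$. They are also independent of the shape, coefficients, noise and later path increments of $\mathcal U$.

Replacing their $x$-marginals by Gaussians costs $O(\eta')$. Undoing the rounding of times costs $o(1)$ by continuity. Replacing the net point by the actual parameters costs $O(\eta')$. We arrive at the tree model, and (i) follows for small $\eta'$ and $h_0$. □

**Proof of Theorem 1(a).** Choose the parameters in this order:

1. Choose $\psi$ so that using $J_\psi$ preserves $\kappa>\kappa_c$ and increases $e_*$ by at most $\delta$.
2. Choose $a_0$ and $L$ by Proposition 1, and then a small $\Delta$.
3. Choose $\ell$ so that $a_1>a_0$ and $1-q_{\ell+1}(\tau)^N\le e_*+O(\delta)$ at the finitely many cell ends.
4. Choose $\rho$ small, then $\beta$ by Lemma 1, and then $\eta\ll\rho^2$.

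The events of Lemma 2 hold in all of the first $e^{c/(2h)}$ epochs with probability at least $1-e^{-c/(2h)}$. The law $\pi_0$ is good, and $A_{-1}$ is good outside probability $e^{-cn}$. We argue by induction on these events.

Suppose $\pi_m$ and $A_{m-1}$ are good. By (i), $A_m$ is within $O(\eta)$ of the Hadamard product of the $N$ matrices $\mathbb E_{\pi_m}[zx^\top]$. Since $N\ge2$, the matrix $A_m$ is good.

Lemma 1 and (i) now give

$$\hat\mu_j=\mu_j+O(\rho^2),\qquad \langle S_j^2\rangle_k/\hat\mu_j^2=1+1/a_1+O(\rho)<1+1/a_0.$$

By (ii) and (7), under $\pi_{m+1}$,

$$\mathbb E[zx^\top]=I+O(\rho^2),\qquad \mathbb Ez_j^2=1+1/a_0+O(\eta).$$

For small $\rho$, the law $\pi_{m+1}$ is good. This closes the induction.

At every cell end, the error is

$$\frac1r\sum_j\Big[\prod_k\langle\hat x_j^2\rangle_k-2\prod_k\langle\hat x_jx_j\rangle_k+\prod_k\langle x_j^2\rangle_k\Big]=1-q_{\ell+1}(\tau)^N+O(\rho).$$

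Here the last product is controlled by Gaussian concentration. Within a cell, $\mathbf H_t/\sqrt{rn^N}$ moves by $O(\sqrt\Delta)$, outside probability $e^{-cn}$ per slice. A union bound, followed by decreasing $\delta$ and $c$, completes the proof. □

For the lower bounds, $J$ is again the Fisher information of $f$.

**Lemma 3 (Information bound).** *On the Poisson tree, reveal all $x_v(0)$ and all $u_e$. Suppose each child attached at time $s$ comes with information about its own subtree. Suppose that the resulting posterior mean of its $x_j(s)$ has second moment at most $\bar q(s)$. Given this information and the root's observations, the posterior mean of the root's $x_j(s)$ has second moment at most*

$$\mathcal S[\lambda\bar q^{N-1}+C\beta^{1/4}](s),\qquad\text{with }a_0=\infty.$$

*Proof.* Consider one observation. Write $Z=\varphi^\top x$, where $x$ is the root's value. Let $\mathcal C$ consist of $u$ and the children's information. Split $\varphi_j=\hat\varphi+\tilde\varphi$, with $\hat\varphi=\mathbb E[\varphi_j\mid\mathcal C]$. Then $\mathbb E\hat\varphi^2\le\bar q^{N-1}$.

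Let $g$ be the Gaussian part of $w$, so that $\psi_0(w):=-f'(w)/f(w)=\mathbb E[g\mid w]$. The score of $y$ with respect to $x_j$ is

$$\beta\,\mathbb E[\psi_0(w)\varphi_j\mid y,\mathcal C,x].$$

The part due to $\hat\varphi$ has second moment at most $\beta^2J\bar q^{N-1}$. The other part is $\beta T$, where $T=\mathbb E[\psi_0(w)\tilde\varphi\mid y,\mathcal C,x]$ has bounded fourth moment.

For bounded $F$, shifting the Gaussian density shows that

$$|\mathbb E[gF(w+d)]-\mathbb E[gF(w)]|\le|d|\,\|F\|_\infty.$$

Apply this to $F=[T(\cdot,\mathcal C,x)]_M$ and $d=\beta Z$. The unshifted term vanishes after multiplication by $\tilde\varphi$, since $\tilde\varphi$ is centered given $(g,w,\mathcal C,x)$. Hence

$$\mathbb ET^2=\mathbb E[\psi_0(w)\tilde\varphi T]\le CM\beta+C/M.$$

Take $M=\beta^{-1/2}$. The Fisher information rate at time $s$ is then at most $\gamma(s)=\lambda\bar q(s)^{N-1}+C\beta^{1/4}$.

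Now use the van Trees argument [20]. Shift the path $x_j$ in a smooth direction $\theta$ with $\theta(0)=0$. The prior score and the observation scores are uncorrelated, so the total score has variance at most

$$I(\theta)=\tfrac12\int(\theta'+\theta)^2+\int\gamma\theta^2.$$

By integration by parts, its covariance with the estimation error at time $s$ has absolute value $|\theta(s)|$. The mean squared error is thus at least $\theta(s)^2/I(\theta)$. The form $I$ is the posterior precision of the reference model. The supremum over $\theta$ is therefore $1-\mathcal S[\gamma](s)$. □

**Proof of Theorem 1(b).** Fix an entry of $\mathbf H_t$. Reveal all coefficients and everything before time $th-\tau$. Also reveal the paths of all rows at distance at least $\ell$ from the entry's $N$ rows, where distance refers to the remaining observations. This can only reduce the optimal error.

By the Markov property, the posterior now depends only on the $N$ neighborhoods. These converge to independent Poisson trees, uniformly in $t$. Bayes' formula is continuous in their data, since $f$ is positive, bounded and continuous. Posterior means have bounded fourth moments, so their second moments converge.

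Apply Lemma 3 repeatedly, starting from $\bar q=1$ at depth $\ell$. As $\beta\to0$, the resulting bound tends to the $\ell$-th iterate of (3) started at $1$. By Proposition 1(a) and (b), the limiting error is at least $e_*-1/(\kappa\tau^2)$, up to terms that vanish as $\ell\to\infty$ and $\beta\to0$. Choose $\tau$, then $\ell$, then $\beta_0$. □

**Proof of Theorem 1(c).** Choose $\theta_0>0$ with $\theta_0^2\kappa\le\kappa_c$. Divide the slices into stretches of length $\lceil\tau/h\rceil$. Call a stretch a *fade* if $\|u_t\|\le\theta_0$ throughout it. Fades occur independently with probability at least $e^{-C_1/h}$. For $C>C_1$, one occurs among the first $e^{C/h}$ slices with probability tending to one.

Condition on the position of the first fade. Its coefficients are independent with $\mathbb Eu_j^2\le\theta_0^2$. Lemma 3 and the proof of (b) then apply with $\theta_0^2\kappa$ in place of $\kappa$. Since $e_*(\theta_0^2\kappa)=1$, the claim follows. □

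**Proof of Theorem 2.** Reveal everything before time $th-\tau$. With probability tending to one, a row's state depends on later data only through its *causal tree*. In that tree, a child attached at time $s$ keeps only its observations before $s$. The causal tree is almost surely finite.

Let $\bar q(s)$ be the second moment of the posterior mean of $x_j(s)$ given the causal tree up to time $s$. As in (b), the limiting error is at least $1-\bar q(\tau)^N$.

Apply Lemma 3 with horizon $s$, so that $b=0$ at the time of interest. By (2), $\bar q\le q$, where $q(0)=1$ and

$$q'=-2q+(\lambda\bar q^{N-1}+C\beta^{1/4})(1-q)^2\le-q\big[2-\lambda q^{N-2}(1-q)^2\big]+C\beta^{1/4}.$$

The maximum of $q^{N-2}(1-q)^2$ on $[0,1]$ is $4(N-2)^{N-2}/N^N$. The bracket is therefore at least $2(1-\kappa/\kappa_1)>0$. It follows that

$$\bar q(\tau)\le e^{-2(1-\kappa/\kappa_1)\tau}+O(\beta^{1/4}),$$

which proves the theorem. □

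### C. Discussion

Theorem 1 bounds the distance to the true, moving components and matches a lower bound for all algorithms. The result of [1] concerns stationarity of a loss for a fixed model.

The analysis also shows what a window is for. Discarding old entries, as the truncated window of [1] does, leaves a tracker within the scope of Theorem 2. The gain comes from re-evaluating each stored entry after later data have improved the estimates of its other rows.

The results have limits. The constants are sharp as $\beta\to0$, and we do not locate the threshold at a fixed large signal-to-noise ratio. The tracker needs an initial seed and the model parameters. Recovery from a random start or an abrupt change is not covered. The constants $c$, $h_0$ and $\beta_0$ are not optimized, and we report no experiments.

## V. EXAMPLES

Since $\epsilon^2\sim2h$, the largest trackable drift is asymptotically

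$$\epsilon_{\max}^2=\frac{4\beta^2J\,(1-\omega_{\rm miss})\,n^{N-1}}{N\kappa_c}.$$

| Slice order $N$ | Threshold $\kappa_c$ | Single-use bound $\kappa_1$ | Ratio |
|---|---|---|---|
| 2 | 1 | 2 | 2 |
| 3 | 4 | 9 | 2.25 |
| 4 | 27/4 | 16 | 2.37 |
| $\to\infty$ | $\sim eN$ | $\sim e^2N$ | $e$ |

For the outliers simulated in [1], a fraction $\omega_{\rm outlier}$ of the entries receives a value uniform on $[0,A_{\rm outlier}]$. As $A_{\rm outlier}\to\infty$, convexity and lower semicontinuity of Fisher information give $J\to1-\omega_{\rm outlier}$. In the weak-signal regime, the phase boundary then tends to a hyperbola:

$$(1-\omega_{\rm miss})(1-\omega_{\rm outlier})=\frac{N\kappa_c\,\epsilon^2}{4\beta^2n^{N-1}}.$$

## VI. CONCLUSIONS

For weak entries, robust CP tracking has an explicit speed limit and an explicit optimal error. A tracker with linear memory attains both for an exponentially long time, and the order of the exponent cannot be improved. Single-use recursions tolerate at most half as much drift variance. Holding lock at the optimal threshold for arbitrary signal-to-noise ratios is the natural next problem.
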